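\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{A Short Hardness Proof for Monotonous\\ Bipartite Matching with Pair-Dependent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U$ be a set of jobs and $V$ a set of machines, and let $b(j,i)$ be the tolerance of job $j$ on machine $i$. A \emph{PD-matching} places each job on at most one machine, so that a machine $i$ that holds job $j$ holds at most $b(j,i)$ jobs in total. Rosner and Tamir showed that maximizing the number of matched jobs is NP-hard even when the tolerance matrix is non-decreasing along its rows and columns. We give a simpler proof, based on a single inequality: for suitable job weights and machine sizes, no machine carries more weight than its size. This inequality verifies the original reduction from $3$-partition in a few lines. It also yields a direct reduction from vertex cover, so the theorem no longer depends on the strong NP-hardness of a number problem.
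\end{abstract}

\section{Introduction}

A matching in a bipartite graph $G=(U\cup V,E)$ can be read as an assignment of jobs to machines in which no machine is shared. When machines are shared, every job suffers from the presence of the others, and the congestion it can accept depends on both the job and the machine. A video call, for example, accepts fewer competitors for its server than a nightly backup does, and both accept more on a faster server. Rosner and Tamir~\cite{RT25} formalize this setting as \emph{bipartite matching with pair-dependent bounds} (PD-matching).

In the example, all jobs agree on which servers are better, and all servers agree on which jobs are more demanding. Such instances are called \emph{monotonous}, and one might expect to solve them by sorting. The result that Rosner and Tamir single out as unexpected is that they are NP-hard~\cite[Theorem~5]{RT25}. This theorem is the subject of the present paper.

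The difficulty in proving it is that a more tolerant job can always replace a less tolerant one. A reduction therefore cannot simply forbid jobs of different types to share a machine, and its analysis must account for every way of mixing them. We deal with all mixtures at once by weighing the jobs instead of counting them.

\section{Problem Statement and Preliminaries}

An instance consists of a set $U$ of $n$ jobs, a set $V$ of $m$ machines, and an explicitly listed $n\times m$ matrix of non-negative integers $b(j,i)$. For $M\subseteq U\times V$, let $d_i(M)$ be the number of pairs in $M$ that contain machine $i$. The set $M$ is a \emph{PD-matching} if every job appears in at most one pair, and
\[
d_i(M)\le b(j,i)\qquad\text{for all }(j,i)\in M .
\]
The objective is to maximize $|M|$. An instance is \emph{monotonous} if, for some order of the jobs and some order of the machines, $b(j,i)$ is non-decreasing in both arguments.

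In our instances the jobs come in \emph{types} $1,\dots,k$. All jobs of type $\ell$ have the same tolerance on machine $i$, which we denote by $b_\ell(i)$.

\subsection{Our Results}

In Section~\ref{sec:hard} we prove that maximum PD-matching is NP-hard on monotonous instances (Theorem~\ref{thm:main}). The instance used there is the one built in~\cite{RT25} from $3$-partition. What is new is the analysis, which comes down to inequality~\eqref{eq:weight}. It does not count the machines used by each type, and it needs no bounds on the numbers being partitioned. As a by-product, the problem is W[1]-hard on monotonous instances when parameterized by the number of job types (Corollary~\ref{cor:types}).

Most of the work behind that proof lies in the quoted strong NP-hardness of $3$-partition. In Section~\ref{sec:vc} we remove this ingredient as well: the same inequality supports a short new reduction from vertex cover. Claim~\ref{cl:weight}, followed by either reduction, is a complete proof of the theorem. No result of~\cite{RT25} is used.

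\subsection{Related Work}

The closest work is the proof of Rosner and Tamir~\cite[Theorem~5 and Claim~6]{RT25}, which is the only earlier proof of the theorem that we know of. To extract a partition from a matching of all the jobs, it uses the size bounds of $3$-partition to show that each type needs at least three machines. It then asserts, with one sentence of justification, that no type can use more than three. Machines shared by several types are not analyzed. The assertion is true, and follows from Claim~\ref{cl:weight} below. It does require an argument, because the number of jobs that fit on a machine grows with their type, so there is no fixed total capacity to count against. Our weights supply such a total. The textbook proof that $3$-partition is strongly NP-hard goes from $3$-dimensional matching to $4$-partition and then to $3$-partition, with a numerical encoding at each step~\cite[Section~4.2]{GJ79}. Section~\ref{sec:vc} bypasses both steps.

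PD-matching is equivalent to approval-based group activity selection with decreasing preferences, studied earlier by Darmann et al.~\cite{DEK12}. They prove that assigning all agents is NP-complete, without requiring the matrix to be monotonous. For arbitrary sets of approved group sizes, Ganian, Ordyniak and Rahul~\cite{GOR18} prove W[1]-hardness in the number of agent types.

Our tools are classical. Weighting functions are standard in the analysis of bin packing~\cite{JDU74}, and the weights $1/\ell$ are familiar from the Harmonic algorithm~\cite{LL85}. Leaving no slack, blocking a bin with a large item, and padding with unit items are common devices in reductions for packing problems.

\section{Hardness Proof for Monotonous Instances}
\label{sec:hard}

Let $k$, $B$ and $x_1,\dots,x_m$ be positive integers with $\sum_i x_i=kB$. We call $x_i$ the \emph{size} of machine $i$. Consider an instance that has, for each $1\le \ell\le k$, exactly $\ell B$ jobs of type $\ell$, with tolerances
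\[
b_\ell(i)\le \ell x_i\qquad (1\le i\le m).
\]
Machine $i$ is \emph{tight} for $\ell$ if $b_\ell(i)=\ell x_i$.

\begin{claim}
\label{cl:weight}
In such an instance, all jobs can be matched if and only if the machines can be partitioned into sets $V_1,\dots,V_k$ such that each $V_\ell$ has total size $B$ and consists of machines that are tight for $\ell$.
\end{claim}

\begin{proof}
Given the partition, place $\ell x_i$ jobs of type $\ell$ on each $i\in V_\ell$. This respects the tolerances and matches all $\ell B$ jobs of type $\ell$.

Conversely, let $M$ be a PD-matching of all the jobs. Give each job of type $\ell$ weight $1/\ell$, so that every type has total weight $B$. Let $w_i$ be the weight on machine $i$. An empty machine has $w_i=0<x_i$. If $i$ is not empty and $\ell$ is the lowest type on it, then
\begin{equation}
\label{eq:weight}
w_i\;\le\;\frac{d_i(M)}{\ell}\;\le\;\frac{b_\ell(i)}{\ell}\;\le\;x_i .
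\end{equation}
Since $\sum_i w_i=kB=\sum_i x_i$, no machine is empty and equality holds throughout~\eqref{eq:weight}. The first equality says that all jobs on $i$ have type $\ell$, and the last says that $i$ is tight for $\ell$. Let $V_\ell$ be the set of machines holding type $\ell$. Its total size equals the weight it carries, which is $B$.
\end{proof}

\begin{theorem}[Rosner and Tamir~\cite{RT25}]
\label{thm:main}
On monotonous instances, it is NP-hard to decide whether all jobs can be matched, and hence to compute a maximum PD-matching.
\end{theorem}

\begin{proof}
Given positive integers $k$, $B$ and $x_1\le\dots\le x_m$ in unary, with $\sum_i x_i=kB$, it is NP-hard to decide whether the $x_i$ can be split into $k$ groups of sum $B$, since $3$-partition is a special case~\cite{GJ79}. Take $\ell B$ jobs of each type $1\le\ell\le k$, and set $b_\ell(i)=\ell x_i$. This instance is monotonous and has polynomial size, and every machine is tight for every type. By Claim~\ref{cl:weight}, all jobs can be matched if and only if the split exists.
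\end{proof}

Because the numbers $x_i$ were unrestricted, the proof gives a little more. Rosner and Tamir present a polynomial-time algorithm for every fixed number of types. The next corollary shows that the degree of the polynomial must depend on that number, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{corollary}
\label{cor:types}
On monotonous instances, deciding whether all jobs can be matched is W[1]-hard when parameterized by the number of job types.
\end{corollary}

\begin{proof}
Deciding whether items of positive integer sizes fit into $k$ bins of capacity $B$, with all numbers in unary, is W[1]-hard when parameterized by $k$~\cite{JKMS13}. We may assume that the total size is at most $kB$. Adding unit items until it equals $kB$ does not change the answer. The reduction above now applies, and it creates $k$ types.
\end{proof}

\section{Hardness Proof without \texorpdfstring{$3$}{3}-Partition}
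\label{sec:vc}

In this section we prove Theorem~\ref{thm:main} using only Claim~\ref{cl:weight} and the NP-hardness of vertex cover~\cite{Karp72}, that is, of deciding whether a graph has a set of at most $s$ vertices that meets every edge. The idea is that a multiplication table stays monotonous when any of its entries are decreased by one, so the decreased entries can describe an arbitrary graph.

\begin{proof}[Direct proof of Theorem~\ref{thm:main}]
Let $H$ be a graph on the vertices $1,\dots,k$. We may assume that $1\le s\le k$ and that $H$ has at least two edges. Number the edges $e_2,\dots,e_r$, and let $B=2+\dots+r$, so that $B>r$. Create
\begin{itemize}
\item $(s-1)B$ \emph{small} machines of size $1$,
\item one \emph{edge} machine of size $t$ for each edge $e_t$, and
\item $k-s$ \emph{large} machines of size $B$.
\end{itemize}
The sizes add up to $kB$. For each vertex $\ell$ create $\ell B$ jobs of type $\ell$, with
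\[
b_\ell(i)=
\begin{cases}
\ell x_i-1 & \text{if $i$ is the machine of an edge that does not contain $\ell$,}\\
\ell x_i & \text{otherwise.}
\end{cases}
\]
Since $B<r^2$, the construction takes polynomial time.

The instance is monotonous when the jobs are ordered by type and the machines by size. Indeed, passing to a higher type or a larger size raises $\ell x_i$ by at least $1$, so the tolerance cannot drop. Two machines of equal size are both small or both large, and so have identical columns.

An edge machine is tight exactly for the endpoints of its edge, and all other machines are tight for every vertex. By Claim~\ref{cl:weight}, all jobs can be matched if and only if the machines can be distributed among the vertices so that every vertex gets total size $B$ and every edge machine goes to an endpoint of its edge.

In such a distribution, the large machines completely fill $k-s$ vertices. The other $s$ vertices get all the edge machines, and so form a vertex cover.

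Conversely, let $C$ be a vertex cover, enlarged if necessary to exactly $s$ vertices. Give one large machine to each vertex outside $C$, and give each edge machine to an endpoint in $C$. No vertex gets more than $B$, because the edge machines have total size $B$. Since all the sizes add up to $kB$, the small machines exactly fill the remaining space.
\end{proof}

\noindent{\bf Example:} Let $H$ be the path with edges $e_2=\{1,2\}$ and $e_3=\{2,3\}$, and let $s=1$. Then $B=5$ and there are no small machines. The tolerances are listed below, with the decreased entries in bold.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $e_2$ & $e_3$ & large & large\\
\midrule
$5$ jobs of type $1$ & $2$ & $\mathbf{2}$ & $5$ & $5$\\
$10$ jobs of type $2$ & $4$ & $6$ & $10$ & $10$\\
$15$ jobs of type $3$ & $\mathbf{5}$ & $9$ & $15$ & $15$\\
\bottomrule
\end{tabular}
\end{center}
The cover $\{2\}$ corresponds to splitting type $2$ as $4+6$ between the edge machines, and giving one large machine to each of the other types.

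\section{Conclusions and Open Problems}

Weighing each job by the reciprocal of its type turns the instances considered here into exact packing problems. This gives a short and complete analysis of the reduction of Rosner and Tamir, and allows vertex cover to take the place of $3$-partition.

Our analysis only separates instances with optimum $n$ from instances with optimum at most $n-1$. It does not settle whether monotonous instances admit a polynomial-time approximation scheme. Both reductions also use an unbounded number of distinct tolerances. An algorithm for monotonous instances with at most three tolerance values is given in~\cite{RT25}, and it would be interesting to know whether every fixed number of values is tractable.

\end{document}
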